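# Linear Programming and High-Precision Regression with Fewer than $\sqrt n$ Linear System Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs $\min\{\langle c,x\rangle: x\in x^{(0)}+V,\ x\ge0\}$ in $n$ variables, with a bounded feasible region and a given strictly feasible point. The subspace $V$ is accessed only through weighted least squares solves. For every fixed $\delta\in(0,1]$ we give a randomized algorithm that uses, in expectation and up to a logarithmic accuracy factor, $n^{1/2-c_0\delta}$ solves and $n^{3/2+\delta}$ further operations. Here $c_0>0$ is a very small absolute constant. This improves polynomially on the $\sqrt n$ solves of interior point methods. The same bounds follow, up to logarithms, for high-precision $\ell_\infty$ regression and for separable convex Lipschitz objectives over a box. All results assume exact solves and real arithmetic.

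## 1 Introduction

Many regression algorithms are measured by the number of linear systems they solve in matrices $A^\top DA$, where $A\in\mathbb R^{n\times d}$ is the data and $D$ is a positive diagonal matrix. Ene, Nguyen and Vladu [ENV25] consider the problem

$$\min_{Nx=v}\ \sum_{i=1}^n f_i\big((Ax-b)_i\big).\tag{1}$$

For $C$-quasi-self-concordant (QSC) losses and a level set of $\ell_\infty$ radius $R$, they need $\widetilde O(d^{1/3}CR)$ solves. The exponent $1/3$ comes from width reduction [CKMST11], and its price is a polynomial dependence on $CR$, or on $1/\varepsilon$ in $\ell_\infty$ regression.

Removing that dependence leads to linear programming. There the bound of $\widetilde O(\sqrt n)$ solves [Ren88] has been lowered to $\widetilde O(\sqrt d)$ [LS14], which is no gain when $d=\Theta(n)$. Adil, Jiang and Kyng [AJK24] single out acceleration in this regime as a major open problem. We therefore ask:

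*Can linear programs be solved to high precision with polynomially fewer than $\sqrt n$ solves, and with little work between the solves?*

We show that they can.

### 1.1 Our contributions

A *solve* is one weighted least squares problem over $V$ with one right-hand side (Section 2).

**Theorem 1.1.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for every fixed $\delta\in(0,1]$. Let $V\subseteq\mathbb R^n$ be a subspace, $c\in\mathbb R^n$, $x^{(0)}>0$ and $\varepsilon\in(0,1/2)$. Suppose we are given $U$ such that $x\le Ux^{(0)}$ for every $x\in x^{(0)}+V$ with $x\ge0$. Then a randomized algorithm returns a feasible $x$ with*

$$\langle c,x\rangle\le \mathrm{OPT}+\varepsilon\sum_i|c_i|x^{(0)}_i .$$

*In expectation it uses $O(n^{1/2-c_0\delta}\log\frac{nU}\varepsilon)$ exact solves and $O(n^{3/2+\delta}\log\frac{nU}\varepsilon)$ further real operations. It has no other access to $V$.*

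**Comparison to prior works:** We know of no published method for general linear programs with $d=\Theta(n)$ that takes $n^{1/2-\Omega(1)}$ solves. The gain is also one of running time. If a solve takes time $\mathcal T\ge n^{1+2\delta}$, the total is $\widetilde O(n^{1/2-c_0\delta}\mathcal T)$, against $\widetilde O(\sqrt n\,\mathcal T)$ for path following with the same solver.

**Theorem 1.2.** *Let $A$ have full column rank and let $V=A(\ker N)$. In the model of Theorem 1.1, each problem below can be solved with an expected $O(n^{1/2-c_0\delta}\mathsf L^2)$ solves and $\widetilde O(n^{3/2+\delta}\mathsf L^2)$ further operations and function evaluations.*

1. *Approximate $\min_{Nx=v}\|Ax-b\|_\infty$ within a factor $1+\varepsilon$, given a feasible point. Here $\mathsf L=\log(n/\varepsilon)$.*
2. *Minimize (1) over the box $\|Ax-Ax^{(0)}\|_\infty\le R$ to additive error $\varepsilon\le KR$. Here $x^{(0)}$ is feasible, each $f_i$ is convex and $K$-Lipschitz on the box, and $\mathsf L=\log(nKR/\varepsilon)$.*

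**Comparison to prior works:** Part 2 needs no quasi-self-concordance. For logistic regression with $n=O(d)$, it uses fewer solves than [ENV25] once $R\ge n^{1/6}$.

**Limitations:** The constant $c_0$ is tiny and we do not compute it, so the algorithm is not practical. We do not analyze bit complexity. Our bounds depend on $n$, and [LS14] remains better when $n\gg d$.

### 1.2 Related work

Width reduction was extended to regression in [CMMP13, EV19, JLS22] and to QSC objectives in [ABS21, ENV25]. Mądry [Mąd13] went below $\sqrt n$ iterations for unit-capacity flows by increasing barrier weights. Dense linear programs can be solved in matrix multiplication time [CLS21, JKZ26], but those methods form explicit inverses, each of which amounts to $\Theta(n)$ solves when $d=\Theta(n)$.

We borrow several ideas. Karmarkar, O'Carroll and Sidford solve matrix games by charging failed steps to a low-rank model [KOS26a] and by reusing a sketch [KOS26b]. Adding noise so that a sketch survives adaptive use is the idea of [HKMMS20]. We control adaptivity by mutual information, as in [RZ16], and bound it through Fisher information and the log-Sobolev inequality, as in [ALPC19, LPST26]. Products of small sketches estimate matrix polynomials in [KV17]. Our coordinate rescaling is in the spirit of [Chu15], and the reduction for Theorem 1.2(2) is in the spirit of [HS90].

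### 1.3 Overview of our approach

We take a step along the central path that is $k$ times longer than usual, and recenter with $k^{1-\Omega(1)}$ solves. The main task is to approximate the minimizer $z^*$ of a residual problem. We do so by averaging $J\ll k$ points, chosen by multiplicative weights so that the average is nearly feasible.

Each point is sought near an *anchor*. If there is no suitable point nearby, we obtain a halfspace that moves the anchor toward $z^*$. This happens only $\widetilde O(J)$ times. The difficulty is to decide between the two outcomes with few solves.

One Gaussian sketch of $V$ predicts the effect of sparse corrections to the anchor. However, the corrections must avoid the coordinates with large weights, and these outnumber the columns of the sketch. We therefore maintain a change of basis $Q$ under which corrections avoid them.

The price is that the anchor's metric must be stiffened on the coordinates that $Q$ touches. This is harmless only where $z^*$ is small. A short run of a weighted interior point method shows, for each such coordinate, either that stiffening is safe or that its constraint can be loosened and repaired at the end.

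Finally, $Q$ is computed from a sketch by far more adaptive decisions than the sketch has columns. We randomize these decisions and show that they spoil it in few directions.

## 2 Preliminaries

**Notation.** Scalar operations on vectors act entrywise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\widetilde O$ hides logarithmic factors. We write $\|u\|_{(s)}$ for the Euclidean norm of the $s$ largest entries of $|u|$. The set $\mathcal W$ is the convex hull of the $s$-sparse unit vectors. Sorting the entries into blocks of size $s$ shows that $u\in(\|u\|+\|u\|_1/\sqrt s)\mathcal W$.

**Linear system solver.** Given $w>0$ and $q$, a solve returns $\arg\min_{v\in V}\langle w,(v-q)^2\rangle$. For $V=\operatorname{im}A$ or $\ker A^\top$ this is one system in $A^\top DA$. For $V=A(\ker N)$ it takes $O(1)$ systems in $A^\top DA$ and $N(A^\top DA)^{-1}N^\top$ [ENV25]. One solve also suffices for $V^\perp$ and for any diagonal rescaling of either space.

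We charge unit cost for real arithmetic, elementary functions, and uniform or Gaussian samples. A singular value decomposition has polynomial cost.

**The barrier.** Let $\psi(t)=t-\ln(1+t)$. For $t>-1$ and $|g|\le1/4$,

$$\psi(t)\ge\tfrac14\min(t^2,|t|),\qquad |gt|\le\tfrac12\psi(t)+2g^2.\tag{2}$$

**Target following.** A *feasible pair* consists of positive vectors $x\in x^{(0)}+V$ and $y\in c+V^\perp$. Its distance to a target $w>0$ is $\|(xy-w)/\sqrt w\|/\sqrt{\min w}$. If this is at most $1/4$, one Newton step reduces it to at most its square. This gives the following standard fact [JRTV96].

**Fact 2.1.** *Let $w(t)$ be a piecewise smooth path of targets starting at $xy$. A feasible pair within distance $0.01$ of its endpoint can be computed with $O\big(1+\int\|\dot w/\sqrt w\|/\sqrt{\min w}\,dt\big)$ solves.*

**Gaussian facts.** We use the following; see [Led01, Ver18].

**Fact 2.2.** *Let $G$ be a standard Gaussian matrix with $J$ columns.*

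- *(a) If $\Pr[G\in\Omega]\ge1/2$, then $\Pr[\operatorname{dist}_F(G,\Omega)>\varrho]\le e^{-\varrho^2/2}$.*
- *(b) For fixed unit $u,w$ and $1\le t\le J$, we have $|w^\top(GG^\top/J-I)u|=O(\sqrt{t/J})$ with probability $1-e^{-t}$.*
- *(c) For fixed $M$, we have $\|MG\|=O(\|M\|\sqrt{J+\operatorname{rank}M})$ with probability $1-e^{-J}$.*
- *(d) If $p>0$ is bounded and $\ln p$ is Lipschitz, then $\mathbb E[p\ln p]-\mathbb Ep\ln\mathbb Ep\le\frac12\mathbb E[p\|\nabla\ln p\|^2]$.*

**Parameters.** Let $1/\beta\ge\ln^{10}n$ be an integer, and let $C_1,C_2$ be large absolute integers. Set

$$T=\beta^{-6},\quad k=T^{10C_1},\quad s=k^{0.9},\quad W=k^{0.2},\quad J=\beta^2k,\quad L=k/\beta^2,$$

$$\Lambda=T^{14},\quad\gamma=T^{-26},\quad\eta=\sqrt{\gamma/s},\quad\kappa=\frac1{20\ln n},\quad\theta=\kappa/C_2 .$$

We assume that $n\ge k^4$ is large. Exponents written $T^{O(1)}$ never depend on $C_1$. We choose $C_1$ last, so that all such factors are at most $k^{0.01}$.

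## 3 Linear Programming via a Residual Problem

For $\|g\|\le k$ and $\|g\|_\infty\le1/4$, the *residual problem* is

$$\min_{z\in V,\ z>-1}\ F(z):=\langle g,z\rangle+\sum_i\psi(z_i).\tag{3}$$

By (2) it has a minimizer $z^*$, with $\sum_i\psi(z^*_i)\le4k^2$ and $-2k^2\le F(z^*)\le0$.

**Lemma 3.1.** *With $\widetilde O(\beta k)$ solves and $nk^{O(1)}$ operations, one can compute $z\in V$ with $z\ge-1+\beta$ such that $F(z)\le F(z^*)+O(\beta k^2)$ with probability at least $0.9$.*

Let $(x,y)$ and $(x',y')=(x(1+z),y(1+z'))$ be feasible pairs, with $xy=\mu(1+g)$. Since $x'-x$ is orthogonal to $y'-y$,

$$\sum_i\psi(x_i'y_i'/\mu-1)=\sum_i\psi(g_i)+F(z)+F(z').\tag{4}$$

*Proof of Theorem 1.1.* Suppose $(x,y)$ is within distance $0.02$ of $\mu\mathbf 1$. Multiply $\mu$ by $1\pm k/(2\sqrt n)$ and put $g=xy/\mu-1$. Apply Lemma 3.1 to the subspaces $V/x$ and $V^\perp/y$.

The left side of (4) vanishes at the central point. So with probability $0.8$, the new products $w=x'y'/\mu$ satisfy $\sum_i\psi(w_i-1)=O(\beta k^2)$. We check this and repeat if necessary. In every case $w\ge\beta^2/2$.

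We recenter by applying Fact 2.1 to two paths.

- The first is $\max(w,t)$ for $t\in[\beta^2/2,1/2]$. It moves $O(\beta k^2)$ coordinates, so its length is $O(\sqrt\beta k\log\frac1\beta)$.
- The second is $1+t(\max(w,\frac12)-1)$, with $t$ going from $1$ to $0$. By (2) its squared speed is $O(\beta k^2/t)$, so its length is $O(\sqrt\beta k)$.

Hence $\mu$ can be doubled or halved with an expected $\widetilde O(\sqrt{\beta n})$ solves and $n^{3/2}k^{O(1)}$ operations.

Normalize $\|cx^{(0)}\|_1=1$. Start from $y=1/x^{(0)}$, which is central for the cost $1/x^{(0)}$ at $\mu=1$. Raise $\mu$ above $200U\sqrt n$. Then add $c-1/x^{(0)}$ to $y$, which moves $xy/\mu$ by at most $0.01$. Finally lower $\mu$ below $\varepsilon/(2n)$, where the duality gap is at most $\varepsilon$.

Taking $k=\Theta(n^{\delta/C_3})$ for a large absolute constant $C_3$ gives the theorem. ∎

## 4 The Residual Solver

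The solver receives a guess $\varphi$ for $F(z^*)$. We run it for $\varphi=0,-\beta k^2,\dots,-2k^2$ and keep the best output, or $0$ if there is none. The analysis concerns the run with $F(z^*)\le\varphi<F(z^*)+\beta k^2$.

### 4.1 Algorithm

**Coordinates.** Each coordinate starts *free*. It may become *protected* or *relaxed*, and at any time it may become *hard* for good. We call a coordinate *soft* if it is not hard, and *plain* if it is free or protected.

The procedure $\mathsf{Classify}(\mathcal I)$ takes a set of free coordinates. It starts from $x=y=\mathbf 1$, viewed as a feasible pair in $(\mathbf 1+V)\times(\mathbf 1+V^\perp)$. By Fact 2.1 it raises the targets on $\mathcal I$ to $W^2$, using $O(1+W\sqrt{|\mathcal I|})$ solves. Each $i\in\mathcal I$ becomes relaxed if $x_i\ge W/2$, and protected otherwise. The vector $x-\mathbf 1\in V$ is stored.

**Cuts.** Each coordinate goes through *stages*. In a stage it has a fixed scale $\ell_i$, a fixed offset $o_i$, and a counter $\xi_i$ that starts at $0$. The *center* is $\hat a=o+\ell\xi$.

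- Initially $\ell_i=L$ and $o_i=0$.
- Becoming protected starts a stage with $\ell_i=L/\Lambda$ and $o_i=0$.
- Becoming hard starts a stage with $\ell_i=L$. Every hard stage has $o_i=-1-\beta+\kappa\ell_i$.

A *cut* is a unit vector $\nu$ with $\langle\nu,(z^*-\hat a)/\ell\rangle\ge\theta$. To apply it, add $\theta\nu$ to $\xi$. Then each soft coordinate with $|\xi_i|\ge1$ becomes hard. Each previously hard coordinate with $|\xi_i|\ge\kappa/4$ starts a new stage with scale $\ell_i/(1-\xi_i)$.

**Acceptable points.** Each soft coordinate has a weight $p_i$, set to $J/n$ at the start and again when it becomes relaxed. Let $\tau_i=T^8$ if $i$ is relaxed and $\tau_i=1$ if it is plain. Put $t_i(z)=T(z_i+1)/(L\tau_i)$.

Let $\omega(t)=e^{-t}-1$, continued by its tangent for $t<-1$. Let $\tilde\psi\le\psi$ be $\psi$ continued by its tangent for $t<-1+\beta$, and define $\tilde F$ as in (3) with $\tilde\psi$. For the running sum $S$ and counter $j$ of Algorithm 1, define

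$$\Phi(z)=\sum_{i\text{ soft}}p_i\,\omega(t_i(z)),\qquad\Psi(z)=\frac{(j+1)\tilde F\big(\frac{S+z}{j+1}\big)-j\tilde F\big(\frac Sj\big)-\varphi}{\beta k^2}.$$

Both functions are convex and nonpositive at $z^*$. A point $z\in V$ is *acceptable* if

$$z_i\ge-1-\beta\ \ (i\text{ hard}),\qquad t_i(z)\ge-1\ \ (i\text{ soft}),\qquad\Phi(z)\le10,\qquad\Psi(z)\le2.$$

> **Algorithm 1: $\mathsf{ResidualSolver}(\varphi)$**
>
> Set $S=0$ and $j=\beta J$. Repeat the following round until $j=(1+\beta)J$.
>
> 1. If a hard coordinate has $\ell_i<\beta$ or $\ell_i>k^3$, apply the cut $e_i$ or $-e_i$ respectively, and end the round.
> 2. If no epoch is running, call $\mathsf{Refresh}$ and start one.
> 3. Compute the anchor $a=\arg\min_{z\in V}\|(z-\hat a)/\ell\|$. If the minimum is at least $\theta$, apply the cut parallel to $(a-\hat a)/\ell$ and end the round.
> 4. Call $\mathsf{Search}$. If it returns a cut, apply it. If it returns an acceptable $z$:
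>    - set $S\leftarrow S+z$ and $j\leftarrow j+1$, and set $p_i\leftarrow p_ie^{-t_i(z)}$ for soft $i$;
>    - *mark* each unmarked soft $i$ with $p_i\ge T^{-16}$, and halve its weight;
>    - make each soft $i$ with $p_i\ge1$ hard.
>
> Return $(1-4\beta)S/j+\beta\bar x$, where $\bar x$ is the average of the vectors stored by $\mathsf{Classify}$.

An epoch ends once it has seen more than $s/2$ new marks, or $s/T^{12}$ trials of $\mathsf{Search}$.

### 4.2 Starting an epoch

At the start of an epoch we freeze scales $\bar\ell$. For soft $i$ we take $\bar\ell_i=L$. For hard $i$ we take the least $2^mL\ge\ell_i$ with $m\in\mathbb Z$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\mathcal V=V/\bar\ell$ and onto $V$. By the Woodbury formula, $\Pi-\Pi_0$ is known explicitly after one solve per hard coordinate. Let $D$ be the coordinate projection onto the coordinates that are now marked or hard.

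We maintain a matrix $Q$, initially $I$. Define

$$X=\Pi Q,\qquad H=X^\top DX,\qquad\Gamma=(I-Q)^\top(X+T^{-4}Q)-\Lambda^2H.$$

A *sketch* is a pair $G=(G_1,G_2)$ of $n\times J$ standard Gaussian matrices. Computing $\Pi_0G_1$ and $\Pi_0G_2$ takes $2J$ solves. This gives the estimates

$$\tilde\Pi_b=\Pi-\Pi_0+\tfrac1J\Pi_0G_bG_b^\top\Pi_0,\qquad\tilde X=\tilde\Pi_1Q,\qquad\tilde H=Q^\top\tilde\Pi_1D\tilde\Pi_2Q,$$

and $\tilde\Gamma$, obtained by substituting $\tilde X,\tilde H$ in $\Gamma$.

The $\mathcal I\times\mathcal I$ blocks of these estimates are polynomials of degree at most four in the *factors* $M\Pi_0G_b/\sqrt J$. Here $M$ is $D$, or the rows $\mathcal I$ of $I$ or of $Q^\top$. If $|\mathcal I|$ and $\operatorname{rank}D$ are at most $kT^{O(1)}$, Fact 2.2(c) bounds the factors by some $\Theta=T^{O(1)}$. The *clipped* estimate first lowers every singular value of every factor to at most $\Theta$.

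Each run draws two independent sketches, one for $\mathsf{Refresh}$ and one for $\mathsf{Search}$.

> **Algorithm 2: $\mathsf{Refresh}$**
>
> Update $\bar\ell,\Pi,D$. Replace the rows and columns of $Q$ at hard coordinates by those of $I$. Classify the free marked coordinates. Then repeat the following pass.
>
> 1. Set to zero the singular values of $Q$ that exceed $3T^2$.
> 2. Apply $\Gamma$ and $\Gamma^\top$ to $O(\log n)$ fresh Gaussian vectors, to estimate all squared row and column norms within a factor $2$.
> 3. Let $\mathcal I$ be the set of indices whose row or column estimate is at least $\gamma$. Classify its free elements, and let $\mathcal I'$ be its protected elements.
> 4. Form an integer matrix $Y$ supported on $\mathcal I'\times\mathcal I'$. For each entry $f$ of the clipped $\tilde\Gamma/\eta$ on this block, draw $r\in\{-s,\dots,s\}$ with probability proportional to $n^{40(rf-2|r|-r^2/2)}$.
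> 5. If $\|Y\|_F<s$, stop. Otherwise set $Q\leftarrow Q+T^{-33}\eta\,QY^\top$.

On exit $\|Q\|\le3T^2$, and $I-Q$ is supported on protected rows and columns.

### 4.3 Searching near the anchor

We write points as $a+\bar\ell v$ with $v\in\mathcal V$. Let $\|v\|_\ell=\|v\bar\ell/\ell\|$. For a subspace $\mathcal S\subseteq\mathcal V$, let

$$\|h\|_{\mathcal S}=\max\{\langle h,v\rangle:v\in\mathcal S,\ \|v\|_\ell\le1\}.$$

Let $E$ be the set of plain coordinates marked in this epoch. Let $Z$ be the set of coordinates that started a stage in this epoch. Let $g_\Phi,g_\Psi$ be the gradients of $\Phi(a+\bar\ell v)$ and $\Psi(a+\bar\ell v)$ at $v=0$. Let $\mathrm{Rem}(v)\ge0$ be the contribution of the coordinates in $E$ to $\Phi(a+\bar\ell v)-\Phi(a)-\langle g_\Phi,v\rangle$.

An epoch keeps two subspaces, initially $\mathcal S=\{0\}$ and $\mathcal L=\mathbb R^n$. A *trial* works on the domain

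$$v\in\mathcal S,\qquad\|v\|_\ell\le\kappa/4,\qquad\|u\|_1\le T^4\sqrt s .$$

With $\Delta=v+\tilde Xu$, it evaluates the following convex tests in order:

- (T1) $\|u\|/T^4-1$, $\ k\operatorname{dist}(u,\mathcal L)$, and $T^7\|\tilde Hu\|_{(s)}-1$;
- (T2) $\|\Delta_E\|-1$;
- (T3) $\Psi(a)+\langle g_\Psi,v\rangle$, $\ \Phi(a)+\langle g_\Phi,v\rangle+\mathrm{Rem}(\Delta)$, and $\max_{i\text{ plain}}(-2t_i(a+\bar\ell\Delta))$.

The trial runs $k^{O(1)}$ steps of online mirror descent [BT03], Euclidean in $v$ and entropic in $u$. The loss at each step is the tangent of the first test that exceeds $1$. No solves are needed. The trial either reaches a point where all tests are at most $1$, or ends with an average tangent that is at least $1/2$ on the whole domain.

In the second case, write the contribution of (T3) to the average as $M-\langle h_0,v\rangle-\langle h_1,\Delta\rangle$, where $h_0\in\operatorname{span}(g_\Phi,g_\Psi)$. Put $h=h_0+h_1$. The tests (T3) are nonpositive at $v=\Delta=(z^*-a)/\bar\ell$, so

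$$\langle h,(z^*-a)/\bar\ell\rangle\ge M.\tag{5}$$

> **Algorithm 3: $\mathsf{Search}$**
>
> Restrict $\mathcal L$ to the vectors $u$ with $\langle g_\Phi,Xu\rangle=\langle g_\Psi,Xu\rangle=0$ and $(Xu)_Z=0$. While the epoch lasts, run a trial.
>
> *Case 1: it finds $(v,u)$.* Let $u'$ be the projection of $u$ onto $\mathcal L$, and let $z=a+\bar\ell(v+Xu')$. If $z$ is acceptable, return it. Otherwise set $\mathcal L\leftarrow\mathcal L\cap u^\perp$.
>
> *Case 2: it finds $(h,M)$.* Compute the maximizer $v$ in the definition of $\|h\|_{\mathcal V}$. If $\|h\|_{\mathcal V}\le M/\theta$, return the cut $v\bar\ell/\ell$. Otherwise add $v$ to $\mathcal S$.

Each trial, and each new linear condition on $\mathcal L$, costs $O(1)$ solves.

### 4.4 Analysis

We abandon a run as soon as any count exceeds its bound below. These bounds can therefore be assumed for the past when proving them for the present. We also abandon a run if $\|h\|_{\mathcal V}=0$ in Case 2, which contradicts (5) when $M>0$.

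**Lemma 4.1.** *There are $O(JT^{16})$ marks, and $\widetilde O(J)$ cuts and hard stages. A completed run returns $z\ge-1+\beta$ with $F(z)\le\varphi+O(\beta k^2)$.*

**Lemma 4.2.** *With probability $0.97$, the calls to $\mathsf{Refresh}$ make $T^{O(1)}k/s$ passes in total, with $|\mathcal I|\le T^{O(1)}k$ and $\sum\|Y\|_F^2\le T^{O(1)}ks$. Moreover, each call ends with*

$$\|\Gamma_{E'E'}\|_F^2=O(\gamma s)\quad\text{for every set }E'\text{ of at most }s\text{ plain coordinates}.\tag{6}$$

Call $u$ *mispredicted* if $\|(\tilde X-X)u\|_{(s)}$ or $\|(\tilde H-H)u\|_{(s)}$ exceeds $T^{-12}$, for the sketch of $\mathsf{Search}$.

**Lemma 4.3.** *With probability $0.99$, the following holds in every epoch. The entries of $\tilde X$ and $\tilde H$ are at most $T^{O(1)}$ in absolute value. Any family of mispredicted vectors in $\mathcal W$, with pairwise inner products at most $1/k$ in absolute value, has size $T^{O(1)}$.*

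**Lemma 4.4.** *On the events of Lemmas 4.2 and 4.3, there are $\widetilde O(J)$ trials.*

*Proof of Lemma 3.1.* On these two events the run with the right guess is completed, and Lemma 4.1 gives its accuracy.

The calls to $\mathsf{Classify}$ take $T^{O(1)}(k/s)W\sqrt k=T^{O(1)}k^{0.8}\le J$ solves. Everything else takes $\widetilde O(J)$ solves. There are $O(1/\beta)$ guesses, so the total is $\widetilde O(\beta k)$.

The algorithm stores only $k^{O(1)}$ vectors of length $n$ and matrices of size $k^{O(1)}$. Hence it uses $nk^{O(1)}$ operations. ∎

## Appendix A. Analysis of the Outer Loop

This appendix proves Lemma 4.1.

### A.1 Correctness

The total weight $\sum_{\text{soft}}p_i$ starts at $J$. It gains at most $J$ from resets, and at most $10$ from each accepted point. A mark removes at least $T^{-16}/2$, and a coordinate hardened for its weight removes at least $1$. So there are $O(JT^{16})$ marks and $O(J)$ such coordinates.

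A weight never exceeds $e$ and is halved at most once. Hence the sum of the $t_i(z)$ is at least $-\ln(2en)$, both over the period when $i$ is plain and over the period when it is relaxed. Let $\chi_i=1$ if $i$ was ever relaxed, and $\chi_i=0$ otherwise. Since $L/T=\beta^2J$, at all times

$$S_i\ge-(1+2\beta)J-\beta T^8J\chi_i.\tag{7}$$

There are $T^{O(1)}k^{0.1}$ calls to $\mathsf{Classify}$ and $W=k^{0.2}$, so $\bar x_i+1\ge T^8\chi_i$. The output therefore satisfies

$$z_i+1=(1-4\beta)(S_i/j+1)+\beta(\bar x_i+1)+3\beta\ge\beta .$$

In particular $F(z)=\tilde F(z)$.

Summing $\Psi\le2$ over the accepted points gives $\tilde F(S/j)\le\varphi+O(\beta k^2)$. By (4) with $g=0$, each pair computed by $\mathsf{Classify}$ satisfies

$$\sum_i\big(\psi(x_i-1)+\psi(y_i-1)\big)\le2W^2|\mathcal I|+1\le k^2.\tag{8}$$

So $F(x-\mathbf 1)=O(k^2)$ by (2). Convexity of $\tilde F$ now gives $F(z)\le\varphi+O(\beta k^2)$.

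### A.2 Number of cuts

The vectors we apply are indeed cuts. In Step 1 this follows from $-1\le z_i^*\le16k^2$ and $|\xi_i|<\kappa/4$. In Step 3 it follows because $(a-\hat a)/\ell$ is orthogonal to $V/\ell$. In Step 4 it follows from the same orthogonality and (5).

**Protected coordinates are small.** Consider a call to $\mathsf{Classify}$, and note that $\langle y-\mathbf 1,z^*\rangle=0$. A coordinate protected by this call has $y_i\ge W$, so

$$(y_i-1)z_i^*\ge(W-1)|z^*_i|-2(y_i-1).$$

Any other term is at least $-O(\psi(y_i-1)+\psi(z_i^*))$, because a negative product has a factor in $[-1,0]$. By (8), the coordinates protected by the call have $\sum|z_i^*|=O(k^2/W)$. Summing over the calls gives

$$\Lambda\sum_{i\text{ ever protected}}|z_i^*|\le k^2.\tag{9}$$

**Summing over stages.** Suppose there are $m$ cuts. Multiply their defining inequalities by $\theta$, add them, and group the terms by stage. Writing $\xi$ for the last value of the counter in a stage, we get

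$$\frac{m\theta^2}2\le\sum_{\text{stages}}\Big(\frac{\xi\,(z_i^*-o_i)}{\ell_i}-\frac{\xi^2}2\Big).\tag{10}$$

Soft stages have $|\xi|\le2$. An initial stage contributes at most

$$\min(z_i^{*2}/L^2,\ 2|z_i^*|/L)-\xi^2/4 .$$

A protected stage contributes at most $2\Lambda|z_i^*|/L-\xi^2/4$.

Now take the hard stages of one coordinate. Let $x^*=z_i^*+1+\beta\ge\beta$, and let $\ell'=\ell_i/(1-\xi)$ for its last stage. The update rule gives

$$\sum\xi/\ell_i=1/L-1/\ell',\qquad\sum\ln(1-\xi)=\ln(L/\ell').$$

Since $-\xi\le\ln(1-\xi)+\xi^2$, these stages contribute at most

$$\frac{x^*}L-\frac{\beta}{\ell'}+\kappa\ln\frac L{\ell'}-\frac14\sum\xi^2\ \le\ \frac{x^*}L+\kappa\ln\frac L\beta-\frac14\sum\xi^2\ \le\ \frac{4\psi(z_i^*)}L+\frac1{10}-\frac14\sum\xi^2 .$$

All but $O(J)$ hard coordinates ended a soft stage with $\xi^2\ge1$, which pays for the term $1/10$. Using (9) and $k^2/L=J$, inequality (10) becomes

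$$\frac{m\theta^2}2+\frac18\sum_{\text{stages}}\xi^2=O(J).$$

A finished hard stage has $\xi^2\ge\kappa^2/16$. So there are $O(J\log^2n)$ cuts and hard stages. ∎

There are at most $k$ trials, so the number of epochs is at most $T^{17}k/s$.

## Appendix B. Analysis of $\mathsf{Refresh}$

### B.1 Reusing a sketch

**Lemma B.1.** *Let $G$ be a standard Gaussian vector. A process draws a fixed number of integers $r_t$ from a finite set, with $\Pr[r_t=r]\propto\pi_t(r)e^{rf_t(G)}$. The positive weights $\pi_t$ and the $\lambda$-Lipschitz functions $f_t$ are determined by the earlier draws. Suppose that $\sum_tr_t^2\le B$ always.*

*Let $\Omega_1,\dots,\Omega_m$ be sets of Gaussian measure at least $1/2$, determined by the draws. Then with probability $0.99$, every $\operatorname{dist}(G,\Omega_i)^2$ is $O(B\lambda^2+\ln 2m)$.*

*Proof.* Let $p_{\mathbf r}(G)$ be the probability of the transcript $\mathbf r$ given $G$. Almost everywhere,

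$$\nabla\ln p_{\mathbf r}=\sum_t\big(r_t-\mathbb E[r_t\mid r_{<t},G]\big)\nabla f_t .$$

Given $G$, this is a sum of martingale differences, so its mean squared norm is at most $B\lambda^2$. Summing Fact 2.2(d) over $\mathbf r$ bounds the mutual information of $G$ and $\mathbf r$ by $B\lambda^2/2$.

If $G$ and $\mathbf r$ were independent, some distance would exceed $\varrho$ with probability at most $me^{-\varrho^2/2}$. By data processing, the true probability is at most

$$\frac{B\lambda^2/2+\ln2}{\varrho^2/2-\ln m}.\qquad∎$$

**Lemma B.2.** *Fix $\Pi,D,Q$, independently of the sketch, with $\|Q\|\le3T^2$ and $\operatorname{rank}D\le kT^{O(1)}$. For unit $u,w$ and $1\le t\le J$, both $|w^\top(\tilde X-X)u|$ and $|w^\top(\tilde H-H)u|$ are at most $T^{O(1)}\sqrt{t/J}$ with probability $1-O(e^{-t})$.*

*Proof.* The first bound is Fact 2.2(b). For the second, write

$$w^\top(\tilde H-H)u=(Qw)^\top(\tilde\Pi_1-\Pi)\,D\tilde\Pi_2Qu+(DXw)^\top(\tilde\Pi_2-\Pi)\,Qu .$$

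By Fact 2.2(c), $\|D\tilde\Pi_2Qu\|\le T^{O(1)}$. Apply Fact 2.2(b) to each term, conditioning on $G_2$ for the first. ∎

We apply Lemma B.1 to the entries of all the matrices $Y$ in a run. Condition on the sketch of $\mathsf{Search}$ and on the vectors of Step 2. These entries then determine the whole run.

Clipping is a projection onto a convex set, so it is $1$-Lipschitz in Frobenius norm. The clipped block of $\tilde\Gamma/\eta$ is therefore $\lambda$-Lipschitz in Frobenius norm, with $\lambda=T^{O(1)}\sqrt{s/k}$. We enforce the bound on $\sum\|Y\|_F^2$ after each draw, so $B=T^{O(1)}ks$.

For each pass, let $\Omega$ be the set of sketches for which no clipping occurs and every entry of the block is accurate to within $\eta$. It has measure at least $1/2$, by Lemma B.2 with $t=O(\log n)$. With probability $0.99$, the actual sketch is within $T^{O(1)}s$ of every such $\Omega$. Since $\lambda T^{O(1)}\le1/4$, in every pass the block satisfies

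$$\tilde\Gamma/\eta=\Gamma/\eta+\mathcal E_1+\mathcal E_2,\qquad\max|\mathcal E_1|\le1,\qquad\|\mathcal E_2\|_F\le s/4.\tag{11}$$

With probability $0.98$, all estimates in Step 2 are correct, and every draw comes within $1/4$ of maximizing $rf-2|r|-r^2/2$. Compare $r$ with $0$ and with $r\pm1$, and note that $|f|\le s$ by clipping. This gives

$$rf\ge|r|+r^2/2,\qquad|f|\le|r|+3.\tag{12}$$

### B.2 Proof of Lemma 4.2

Consider the potential

$$\mathcal F=\|\Pi(I-Q)\|_F^2+T^{-4}\|I-Q\|_F^2+\Lambda^2\|D\Pi Q\|_F^2,$$

which starts at $0$.

**Increases.** The potential is a sum of traces of products of matrices with norm $T^{O(1)}$. The updates at the start of the calls change $\Pi,D,Q$ by total rank $kT^{O(1)}$, by Lemma 4.1. So they raise $\mathcal F$ by at most $kT^{O(1)}$ in total.

**Step 1 does not increase $\mathcal F$.** Expand $\mathcal F$ over the right singular vectors $w$ of $Q$. If $\|Qw\|>3T^2$, the term for $w$ is at least $T^{-4}\|w-Qw\|^2\ge4$. After the step it is at most $2$.

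**Step 5 decreases $\mathcal F$.** If $\|Y\|_F\ge s$, then (11) and (12) give

$$\langle Y,\Gamma\rangle/\eta\ge\tfrac12\|Y\|_F^2-\tfrac s4\|Y\|_F\ge\tfrac14\|Y\|_F^2 .$$

With $\sigma=T^{-33}$, the change in $\mathcal F$ is at most

$$-2\sigma\eta\langle Y,\Gamma\rangle+18T^{32}\sigma^2\eta^2\|Y\|_F^2\le-\tfrac14\sigma\eta^2\|Y\|_F^2\le-\tfrac14\sigma\gamma s .$$

This bounds the number of updating passes and their total $\|Y\|_F^2$ as claimed. Each epoch has one further pass, and it has $\|Y\|_F<s$.

The definition of $\Gamma$ gives $\|\Gamma\|_F^2\le T^{O(1)}\mathcal F$. Hence $|\mathcal I|\le kT^{O(1)}$.

**The last pass.** Rows and columns outside $\mathcal I$ contribute $O(\gamma s)$ to (6). The plain elements of $\mathcal I$ all lie in $\mathcal I'$. By (11) and (12), the block of $\Gamma/\eta$ on $E'\cap\mathcal I'$ has Frobenius norm at most $\|Y\|_F+4s+s/4$. Since $\eta^2s^2=\gamma s$, this proves (6). ∎

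## Appendix C. Analysis of $\mathsf{Search}$

### C.1 Proof of Lemma 4.3

Fix all the randomness of $\mathsf{Refresh}$. In every epoch, $(\Pi,D,Q)$ is then determined by the history of marks, hard coordinates and frozen scales. By Lemma 4.1 there are at most $\exp(kT^{O(1)})$ histories.

Fix a history and a set $\mathcal I$ with $|\mathcal I|\le J/\ln n$. Let $\mathcal E$ be $\tilde X-X$ or $\tilde H-H$. By Lemma B.2 and a net argument, with probability at least $1/2$ the factors have norm $T^{O(1)}$ and $\|\mathcal E_{\mathcal I\mathcal I}\|\le T^{O(1)}\sqrt{|\mathcal I|/J}$.

Apply Fact 2.2(a) and a union bound over all histories and sets. With probability $0.99$, the actual sketch is within $\sqrt k\,T^{O(1)}$ of each of these good events. Such a move changes each factor by $T^{O(1)}$ in Frobenius norm. So for some $\Theta'=T^{O(1)}$, and for all histories and sets,

$$\mathcal E_{\mathcal I\mathcal I}=\mathcal E_1+\mathcal E_2,\qquad\|\mathcal E_1\|\le\Theta'\sqrt{|\mathcal I|/J},\qquad\|\mathcal E_2\|_F\le\Theta'.\tag{13}$$

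This proves the bound on the entries.

Let $r=\lceil T^{25}\Theta'^2\rceil$. Suppose that $r$ members $u_1,\dots,u_r$ of the family are mispredicted through the same $\mathcal E$. Choose $s$-sparse unit vectors $w_t$ with $w_t^\top\mathcal Eu_t>T^{-12}$.

Each $u_t$ is the mean of a random $s$-sparse unit vector. By (13), some average $\tilde u_t$ of $r$ samples satisfies

$$\|\tilde u_t-u_t\|=O(r^{-1/2}),\qquad|w_t^\top\mathcal E(\tilde u_t-u_t)|=O(\Theta'r^{-1/2}).$$

The $u_t$ are nearly orthogonal, so $\|\sum_tw_t\tilde u_t^\top\|_F=O(\sqrt r)$. All the vectors $w_t,\tilde u_t$ are supported on a common set of size $2r^2s$. Applying (13) to that set gives

$$rT^{-12}\le O(\Theta'\sqrt r)+r\Theta'\sqrt{2r^2s/J},$$

which is false. So the family has fewer than $2r$ members. ∎

### C.2 Trials are well defined

During $\mathsf{Search}$ all scales lie in $[\beta,k^3]$. The norm $\|\xi\|$ is at most the number of cuts, so anchors and accepted points have norm $k^{O(1)}$. Also $|\tilde\psi'(t)|\le|t|/\beta$ and $\sum p_i=O(J)$. Hence $\|g_\Phi\|,\|g_\Psi\|\le k^{O(1)}$.

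With Lemma 4.3, every tangent has a gradient bounded by $k^{O(1)}$ in the appropriate dual norm. So $k^{O(1)}$ steps of mirror descent have average regret at most $1/2$. Each loss exceeds $1$ at the point where it was taken, which gives the stated alternative.

### C.3 Failures in Case 1

Suppose that all tests are at most $1$ at $(v,u)$. Then $u\in3T^4\mathcal W$. We claim that $z$ is acceptable unless $u/(3T^4)$ is mispredicted.

Suppose it is not mispredicted, and let $q=Xu'$. By (T1),

$$\|DXu\|^2=u^\top Hu\le3T^4(2T^{-7}+3T^{-8}).$$

Since $\|u-u'\|\le1/k$, we obtain

$$\|q-\tilde Xu\|_{(s)}\le4T^{-8},\qquad\|q\|\le6T^6,\qquad\|Dq\|\le1/T .$$

Since $u'\in\mathcal L$, we also have $q_Z=0$ and $\langle g_\Phi,q\rangle=\langle g_\Psi,q\rangle=0$.

**Hard coordinates.** If $i\notin Z$, then $i$ is selected by $D$ and $\bar\ell_i\le2\ell_i$. So in all cases $|z_i-\hat a_i|\le(\theta+\kappa/4+2/T)\ell_i$. Hence both $a_i$ and $z_i$ are at least $-1-\beta+\kappa\ell_i/4$.

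**Soft coordinates.** For plain $i$, test (T3) gives $t_i(z)\ge-\frac12-4T^{-7}$. For relaxed $i$, the bound $|z_i|\le8T^6L$ gives $|t_i(z)|\le1$.

**The function $\Phi$.** By (T2), the gradient of $\mathrm{Rem}$ is $O(T^2)$ between $\Delta$ and $v+q$. So by (T3), the linear part of $\Phi(z)$ and the remainder on $E$ add up to at most $1+o(1)$.

The remainder from the other soft coordinates is at most $\frac e2T^2\sum p_i(v_i+q_i)^2/\tau_i^2$. We split it into three groups.

- Unmarked coordinates have $p_i<T^{-16}$ and contribute $o(1)$.
- Relaxed coordinates have $\tau_i=T^8$ and contribute $o(1)$.
- The rest were marked in an earlier epoch, so they are protected and selected by $D$. They contribute at most $\frac e2T^2(1/\Lambda+1/T)^2\le2e$.

Thus $\Phi(z)\le10$.

**The function $\Psi$.** Let $\ell_i'$ be $L$ for soft $i$ and $\ell_i$ for hard $i$. Then $\|(z-a)/\ell'\|\le8T^6$.

If $\ell_i'\le kT^{10}$, we use $\tilde\psi''\le\beta^{-2}$. Otherwise $i$ is hard, and by (7) the argument of $\tilde\psi$ is at least $\kappa\ell_i/(16J)$ along the segment from $a$ to $z$. In both cases $\tilde\psi''\ell_i'^2\le k^2T^{O(1)}$.

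Since $j\ge\beta J$, the second-order remainder of $\Psi$ is $T^{O(1)}/k$. So $\Psi(z)\le2$, which proves the claim.

After a failure, $u$ is orthogonal to $\mathcal L$, while all later vectors are within $1/k$ of $\mathcal L$. By Lemma 4.3, Case 1 fails at most $T^{O(1)}$ times per epoch.

### C.4 Failures in Case 2

Fix an epoch. Let $m$ be the number of its rounds plus the number of stages started after its call to $\mathsf{Refresh}$. Put

$$r=m+\gamma sT^8+T^{O(1)} .$$

We show that Case 2 fails $O(r\log k)$ times in this epoch.

**The shape of $h$.** A tangent from (T3) is used only when $\|\Delta_E\|\le2$. So $h_1$ is the sum of a vector on $E$ with norm $O(T^2)$ and a vector on plain coordinates with $\ell_1$ norm at most $2T$.

Let $E'$ consist of the sets $E$ and of the $T^{11}$ largest coordinates of the second vector, over all trials of the epoch. Then $|E'|\le s$, and all of $E'$ was plain at the end of $\mathsf{Refresh}$. Let $\bar h$ be the restriction of $h_1$ to $E'$. Then $\|\bar h\|=O(T^2)$ and $\|h_1-\bar h\|\le T^{-4}$.

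**A good subspace.** There is a subspace $\mathcal G\subseteq\mathbb R^{E'}$ of codimension $O(r)$ such that:

- it is contained in the final $\mathcal L$, whose codimension is $O(m)+T^{O(1)}$;
- none of its unit vectors is mispredicted, which we arrange by removing a maximal orthonormal family of such vectors and using Lemma 4.3;
- $\|\Gamma_{E'E'}u\|\le T^{-4}\|u\|$ on it, which costs $O(\gamma sT^8)$ dimensions by (6).

For $u\in\mathcal G$, expand $u^\top\Gamma u\ge-T^{-4}\|u\|^2$ and use $\langle u-Qu,Qu\rangle\le\|u\|^2/4$. This gives

$$\|Xu\|^2+\Lambda^2\|DXu\|^2\le\langle u,Xu\rangle+2T^{-4}\|u\|^2.\tag{14}$$

Hence $\|Xu\|\le2\|u\|$ and $\|DXu\|\le\|u\|/\Lambda$. So every $u\in\mathcal G$ with $\|u\|\le T^4$ lies in the domain and makes all of (T1) nonpositive.

The contribution of (T2) to the average tangent is at most $-\langle h_2,\Delta\rangle$, for some $h_2$ supported on $E$ with $\|h_2\|\le1$. Therefore, for such $u$ and every $v$ in the domain,

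$$\langle h+h_2,v\rangle+\langle h_1+h_2,\tilde Xu\rangle\le M-\tfrac12 .$$

Replacing $\tilde X$ by $X$ and $h_1$ by $\bar h$ changes the second term by $O(1)$. With $\hat h=\bar h+h_2$, we conclude that

$$M\ge\tfrac12,\qquad\|h\|_{\mathcal S}=O(M/\kappa),\qquad\|P_{\mathcal G}X_{E'E'}^\top\hat h\|=O(M/T^4),\tag{15}$$

where $P_{\mathcal G}$ is the projection onto $\mathcal G$.

**All the vectors $h$ lie near one small subspace.** Let $\mathcal K\subseteq\mathbb R^{E'}$ be spanned by the right singular vectors of $P_{\mathcal G}X_{E'E'}^\top$ with singular value at most $T^{-4}$. Decompose $\hat h=w_1+w_2+w_3$ orthogonally. Here $w_1\perp\mathcal K$ and $w_2\in\mathcal K\cap\mathcal G$. The vector $w_3$ lies in the complement $\mathcal K'$ of $\mathcal K\cap\mathcal G$ in $\mathcal K$, which has dimension $O(r)$.

By (15), $\|w_1\|=O(M)$. By (14), $\|Xw_2\|^2\le3T^{-4}\|w_2\|^2=O(1)$.

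Consider the scales $\ell$ at the end of $\mathsf{Refresh}$. Every $v\in\mathcal V$ has $\|v\|\le\|v\|_\ell$, and its protected part has norm at most $\|v\|_\ell/\Lambda$. Since $(I-Q)w_2$ is supported on protected coordinates,

$$\langle w_2,v\rangle=\langle Xw_2,v\rangle+\langle(I-Q)w_2,v\rangle=O(1+T^4/\Lambda)\|v\|_\ell .$$

So $\|h-h_0-w_3\|_{\mathcal V}=O(M)$ for those scales. The current scales differ only on $Z$, and by factors $k^{O(1)}$. Subtracting a vector supported on $Z$, of norm at most $k^{O(1)}M$, therefore restores the bound for the current scales.

Let $\mathcal U$ be spanned by $\mathcal K'$, all gradients $g_\Phi,g_\Psi$ of the epoch, and the coordinate vectors of the final $Z$. It has dimension $O(r)$. We have shown that each $h$ has a companion $h'\in\mathcal U$ with

$$\|h-h'\|_{\mathcal V}=O(M),\qquad\|h'\|\le k^{C_4}M,\tag{16}$$

for an absolute constant $C_4$.

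**Counting.** Let $\Xi$ be the matrix of the quadratic form $k^{-2C_4}\|\cdot\|^2+\|\cdot\|_{\mathcal S}^2$ on $\mathcal U$. At every trial its eigenvalues lie between $k^{-O(1)}$ and $k^{O(1)}$.

Before a failure, (15) and (16) give $h'^\top\Xi h'=O(M^2/\kappa^2)$. After it, $\|h\|_{\mathcal S}=\|h\|_{\mathcal V}>C_2M/\kappa$. The implied constants do not depend on $C_2$. For large $C_2$, the form thus at least triples at $h'$, and it decreases nowhere. So $\ln\det\Xi$ grows by at least $1$.

Changing one scale changes $\Xi$ by rank at most one. All changes of scale together therefore lower $\ln\det\Xi$ by $O(m\log k)$. The range of $\ln\det\Xi$ is $O(r\log k)$, which bounds the number of failures.

*Proof of Lemma 4.4.* Each round has at most one successful trial. By Lemma 4.1, the values of $m$ sum to $\widetilde O(J)$. Over at most $T^{17}k/s$ epochs, the other terms of $r$ sum to $k/T+T^{O(1)}k^{0.1}\le J$. The failures in Case 1 total $T^{O(1)}k^{0.1}$. ∎

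## Appendix D. Proof of Theorem 1.2

We work with the residual $z=Ax-b$, which ranges over $z^{(0)}+V$. The final $x$ is recovered from $z$ by one linear system.

**$\ell_\infty$ regression.** Let $z^{(0)}$ be the least squares residual. If it is zero we are done. Otherwise put $t_0=2\|z^{(0)}\|_\infty\le2\sqrt n\,\mathrm{OPT}$.

Minimize $t$ subject to $(t-z,\ t+z,\ 2t_0-t)\ge0$, starting from $(z^{(0)},t_0)$. Theorem 1.1 applies with $U=8$ and accuracy $\varepsilon/(2\sqrt n)$. For fixed $t$, a least squares problem in these variables is a solve over $V$ whose solution is affine in $t$. So each solve for this program takes two solves over $V$.

**Separable objectives.** Interpolate each $f_i$ linearly on a grid with spacing at most $\varepsilon/(2nK)$. This raises the objective by at most $\varepsilon/2$. Let $z^*$ minimize the interpolated objective over the feasible part of the box. Suppose that the current point $z$ has gap at most $\rho$; initially $\rho=nKR$. We halve this bound with one linear program.

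Give a kink of $f_i$ at $t$ the weight $|t-z_i|$ times its jump in slope. Let $D_i$ be the total weight of the kinks strictly between $z_i$ and $z_i^*$. Then $D_i$ equals $f_i(z_i)-f_i(z_i^*)$ minus the derivative of $f_i$ at $z_i^*$ in the direction $z_i-z_i^*$. By optimality of $z^*$, we have $\sum_iD_i\le\rho$.

Keep $z_i$ and both endpoints as breakpoints. On each side of $z_i$, also keep the first kink at which the cumulative weight exceeds $\frac{\rho}{8n}(9/8)^m$, for each such threshold up to $2\rho$. This gives $O(\log n)$ breakpoints, which are found by binary search.

The interpolant on these breakpoints lies above $f_i$. Its error at $z_i^*$ is at most the weight of the omitted kinks in the piece containing $z_i^*$, and is zero if $z_i^*$ is a breakpoint. So the error is at most $\rho/(8n)+D_i/8$, and these errors add up to at most $\rho/4$. Minimizing the new objective to within $\rho/4$ therefore halves the gap.

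To do so, introduce a variable in $[0,1]$ for the filled fraction of each piece, together with its complement. Setting every variable to $1/2$ represents $z^{(0)}$. So Theorem 1.1 applies with $U=2$ and $\sum|c_i|x_i^{(0)}\le nKR$. The variables of a coordinate enter the constraints through a single linear combination, so each least squares problem reduces to one solve over $V$.

There are $O(\mathsf L)$ such programs, each with $O(n\log n)$ variables. Decreasing $c_0$ slightly absorbs the extra logarithmic factor. ∎
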